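# Tracking Constrained Minimizers: Path-Length Regret Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of a moving constrained minimizer from one gradient per round. Dynamic regret of order $1+C_T$, where $C_T$ is the path length of the minimizers, is known for smooth losses that are strongly convex or whose gradients vanish at the minimizers. We remove both conditions. If the feasible set has a self-concordant barrier with parameter $\vartheta$, a constant-stepsize method has regret $O(\vartheta\log T\,(1+C_T))$ for all smooth convex losses, with no further dependence on the dimension. We also show that online gradient descent retains regret $O(1+C_T)$ for this class if and only if the feasible set is strongly convex. Lower bounds show that deterministic methods cannot avoid a polynomial dependence on $\vartheta$ or a power of $\log T$.

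## I. Introduction

Many estimation and control tasks ask for the solution of a convex program whose objective changes while it is being solved. The constraints typically describe capacities or budgets, and they are often binding at the solution. Online convex optimization models such a task as a sequence of rounds in which a learner commits to an action and then observes a gradient. Dynamic regret compares the learner's losses with the optimal values of the individual rounds.

Mokhtari, Shahrampour, Jadbabaie and Ribeiro [1] proved that online gradient descent (OGD) has dynamic regret $O(1+C_T)$ for smooth, strongly convex losses. Thus the learner pays only for the movement of the solution. Yang, Zhang, Jin and Yi [2] obtained the same rate without strong convexity, provided that the gradients vanish at the minimizers, so that the constraints do not bind. For smooth convex losses with binding constraints, the best dimension-free worst-case rate we know of is $O(\sqrt{T(1+C_T)})$ [3], which makes no use of smoothness.

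We show that this remaining case is governed by the geometry of the feasible set. The difficulty is that a smooth loss can have a large gradient at a nearly optimal point. We construct a metric, from smoothed copies of a barrier, in which the squared gradient is again controlled by the optimality gap. The resulting regret is linear in the path length up to one logarithm. We then identify exactly the sets on which OGD needs no such modification.

The analysis adapts the self-bounding argument of [4]. Barriers and their local norms have been used in online learning in [5], [6], and our entropic variant is related to fixed share [7], [8]. The observation that a curved set gives quadratic growth goes back to [9]. It yields fast static rates under nondegeneracy conditions on the gradients [10], [11], which we do not impose.

For a *fixed* minimizer, recent cutting-plane methods achieve horizon-free regret $O(d)$ [12] and $O(\sqrt d)$ [13], [14] in dimension $d$, even without smoothness. Here the minimizer moves and the dimension may be arbitrarily large.

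## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most $D$. In round $t=1,\dots,T$ the learner plays $x_t\in\mathcal X$, the adversary picks a convex loss $f_t$, and the learner observes $g_t=\nabla f_t(x_t)$. Given minimizers $x_t^*\in\arg\min_{\mathcal X}f_t$, define

$$
\mathbf{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad C_T(u_{1:T})=\sum_{t=2}^T\|u_t-u_{t-1}\|,
$$

and write $C_T=C_T(x^*_{1:T})$. Our upper bounds hold for every choice of minimizers, and the lower bounds in Theorems 2 and 3 hold with unique minimizers. No algorithm below is given information about $C_T$.

### A. Path-length bounds on dynamic regret

Table I lists the relevant results. The bound of [15] for convex losses was improved in [3]. The small-loss and gradient-variation bounds of [16] exploit smoothness, but both quantities can be of order $T$ when constraints bind, even if $C_T=0$. The three results with rate $1+C_T$ each need a condition on the losses beyond smoothness.

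**Table I.** Dynamic regret, for fixed diameter, gradient bound and smoothness constant.

| Reference | Losses | Additional condition | Regret rate |
|---|---|---|---|
| [15] | Convex | None | $O(\sqrt T(1+C_T))$ |
| [3] | Convex | None | $O(\sqrt{T(1+C_T)})$ |
| [1] | Smooth convex | Strongly convex losses | $O(1+C_T)$ |
| [17] | Smooth convex | Uniform quadratic growth | $O(1+C_T)$ |
| [2] | Smooth convex | $\nabla f_t(x_t^*)=0$ | $O(1+C_T)$ |
| Corollary 1 | Smooth convex | $\mathcal X$ has a $\vartheta$-barrier | $O(\vartheta\log T\,(1+C_T))$ |
| Theorem 2 | Smooth convex | $\mathcal X$ is $R$-strongly convex | $O((1+\sqrt R)(1+C_T))$ |

The condition in Corollary 1 excludes no feasible set, since every convex body has a barrier with $\vartheta\le d$ [18]. The parameter is often far smaller than the dimension.

## III. Smoothed Barrier Descent

For a unit vector $n$, define the *slack* of $x\in\mathcal X$ in direction $n$ by

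$$
\ell_n(x)=\langle n,x\rangle-\min_{u\in\mathcal X}\langle n,u\rangle\in[0,D].
$$

For a differentiable convex function $\Psi$, let $B_\Psi(y,x)=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle$. We call $\Psi$ an *$(H,\varepsilon)$-slack regularizer* if $\|\nabla\Psi\|\le H$ on $\mathcal X$ and

$$
\ell_n(x)-\ell_n(y)\le\sqrt{(\ell_n(x)+\varepsilon)\,B_\Psi(y,x)}\qquad\text{for all }x,y\in\mathcal X,\ \|n\|=1. \tag{1}
$$

Condition (1) asks for high curvature near every supporting hyperplane. The gradient bound limits the cost of moving the comparator. A barrier has the required curvature, but its gradient is unbounded. We therefore smooth it at several scales.

Let $F$ be a $\vartheta$-self-concordant barrier for $\mathcal X$, with $\vartheta\ge1$. Put $J=\lceil\log_2T\rceil$ and $\rho_j=2^{-j}D$, and define

$$
E_\rho(x)=\min_{z\in\operatorname{int}\mathcal X}\Big\{F(z)+\frac{\vartheta}{2\rho^2}\|x-z\|^2\Big\},\qquad \Psi=48\sum_{j=0}^J\rho_jE_{\rho_j}. \tag{2}
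$$

The method is mirror descent [19] with this regularizer added to a quadratic. The constants $L$ and $G$ are the smoothness and gradient bounds of Section IV.

> **Algorithm 1: Smoothed Barrier Descent**
>
> **Require:** $x_1\in\mathcal X$, constants $L$ and $G$, a stepsize $\eta\in(0,2]$, and a regularizer $\Psi$, by default (2).
>
> For $t=1,\dots,T$:
>
> 1. Play $x_t$ and observe $g_t=\nabla f_t(x_t)$.
> 2. Set $x_{t+1}=\arg\min_{x\in\mathcal X}\big\{\eta\langle g_t,x\rangle+2L\|x-x_t\|^2+G\,B_\Psi(x,x_t)\big\}$.

With (2), the update is a convex program in $x$ and $J+1$ auxiliary points, whose objective consists of quadratic and barrier terms. We assume that it is solved exactly.

**Proposition 1.** *The function $\Psi$ in (2) is a $(48\vartheta(J+1),\,D/T)$-slack regularizer.*

*Proof.* See Section VII-A. ∎

A second construction works directly from a list of smooth constraints. Let $\mathcal X=\{x:s_i(x)\ge0,\ i=1,\dots,m\}$, where each $s_i$ is concave on $\mathbb R^d$ with $\beta$-Lipschitz gradient. Suppose that for every unit $n$ there are a minimizer $u$ of $\langle n,\cdot\rangle$ over $\mathcal X$ and multipliers $\lambda_i\in[0,\Lambda]$ such that

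$$
n=\sum_i\lambda_i\nabla s_i(u),\qquad \lambda_is_i(u)=0. \tag{3}
$$

If some point satisfies $s_i\ge\sigma>0$ for all $i$, the KKT theorem gives (3) with $\Lambda=D/\sigma$. Let $S$ bound every $s_i$ on $\mathcal X$, and let $M$ bound $\|\sum_i\theta_i\nabla s_i(x)\|$ over $x\in\mathcal X$ and $\theta\in[0,1]^m$.

**Proposition 2.** *For $\varepsilon>0$, put $\delta=\varepsilon/(m\Lambda)$ and $\psi(s)=(s+\delta)\log\frac{s+\delta}{S+\delta}-s$. Then*

$$
\Psi(x)=2m\Lambda\beta\|x-x_1\|^2+2\Lambda\sum_{i=1}^m\psi(s_i(x))
$$

*is an $(H,\varepsilon)$-slack regularizer with $H=4m\Lambda\beta D+2\Lambda M\log(1+S/\delta)$.*

*Proof.* See Section VII-B. ∎

## IV. Regret Analysis

We use the assumptions of [1], with convexity in place of strong convexity.

**Assumption 1.** Each $f_t$ is convex and differentiable on $\mathcal X$.

**Assumption 2.** Each $\nabla f_t$ is $L$-Lipschitz on $\mathcal X$.

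**Assumption 3.** Each $f_t$ satisfies $\|\nabla f_t\|\le G$ on $\mathcal X$.

### A. General feasible sets

Let $\Psi$ be an $(H,\varepsilon)$-slack regularizer and put $\Phi=2L\|\cdot\|^2+G\Psi$. Condition (1) concerns only linear functions. The next proposition transfers it to every smooth convex loss.

**Proposition 3.** *Under Assumptions 1–3, for all $x,y\in\mathcal X$,*

$$
\langle\nabla f_t(x),x-y\rangle\le\sqrt{(\Gamma_t(x)+G\varepsilon)\,B_\Phi(y,x)}, \tag{4}
$$

*where $\Gamma_t(x)=\langle\nabla f_t(x),x-x_t^*\rangle$. If $f_t$ is convex with $L$-Lipschitz gradient on all of $\mathbb R^d$, then (4) also holds with $\Gamma_t(x)=f_t(x)-f_t(x_t^*)$.*

*Proof.* See Section VII-C. ∎

Inequality (4) plays the role of $\|\nabla f\|^2\le2L(f-\inf f)$, with the gap now measured from the *constrained* minimum. This allows a constant stepsize.

**Theorem 1.** *Suppose Assumptions 1–3 hold, run Algorithm 1 with an $(H,\varepsilon)$-slack regularizer, and let $K=4LD+2GH$.*

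*(i) If $\eta=2$, then*

$$
\mathbf{Reg}_T\le K\big(\|x_1-x_1^*\|+C_T\big)+G\varepsilon T .
$$

*(ii) Suppose the losses are convex with $L$-Lipschitz gradients on $\mathbb R^d$. Then for every $\eta\in(0,2]$ and every sequence $u_1,\dots,u_T\in\mathcal X$,*

$$
\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\le\frac{2K}{\eta}\big(D+C_T(u_{1:T})\big)+\frac\eta2\Big(\sum_{t=1}^T\big(f_t(u_t)-f_t(x_t^*)\big)+G\varepsilon T\Big).
$$

*Proof.* See Section VII-D. ∎

Without strong convexity, exact minimizers can be unstable. Part (ii) shows that a slowly moving sequence of approximate minimizers suffices for low regret.

**Corollary 1.** *Under Assumptions 1–3, Algorithm 1 with $\eta=2$ and the regularizer (2) satisfies*

$$
\mathbf{Reg}_T\le\Big(4LD+96\,G\vartheta\big(\lceil\log_2T\rceil+1\big)\Big)(D+C_T)+GD .
$$

*Proof.* Insert the constants of Proposition 1 into Theorem 1(i). ∎

This bound contains no condition number of the losses or of the constraints. Standard barriers [20] give the first two cases below.

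**Linear and quadratic constraints.** For $m$ linear or convex quadratic inequalities, $\vartheta=m$. The regret is $O(m\log T\,(1+C_T))$ in every dimension.

**Conic constraints.** A second-order cone constraint adds $2$ to $\vartheta$. A $k\times k$ linear matrix inequality adds $k$, however many variables it involves.

**Boxes.** Proposition 2 applies with $m=2d$, $\beta=0$, $\Lambda=1$, $S=D$ and $M=\sqrt d$. Taking $\varepsilon=D/T$ gives regret $O(\sqrt d\log(dT)(1+C_T))$. By Theorem 3, this is optimal among deterministic methods up to the logarithm.

### B. Online gradient descent

The method of [1] has parameters $\gamma\ge L$ and $h\in(0,1]$, and its update is

$$
\hat x_t=\Pi_{\mathcal X}(x_t-g_t/\gamma),\qquad x_{t+1}=x_t+h(\hat x_t-x_t). \tag{5}
$$

The set $\mathcal X$ is *$R$-strongly convex* if it is an intersection of closed balls of radius $R$. Equivalently [21], whenever $n$ is a unit vector and $u$ minimizes $\langle n,\cdot\rangle$ over $\mathcal X$,

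$$
\ell_n(x)\ge\frac{\|x-u\|^2}{2R}\qquad\text{for all }x\in\mathcal X. \tag{6}
$$

**Theorem 2.** *(i) If $\mathcal X$ is $R$-strongly convex and Assumptions 1–3 hold, then (5) satisfies*

$$
\mathbf{Reg}_T\le\frac{4\gamma D+3G+\sqrt{3G\gamma R}}{h}\big(\|x_1-x_1^*\|+C_T\big).
$$

*(ii) Let $\gamma=L$, $h=1$ and $G\ge LD$. If $\mathcal X$ is not $R$-strongly convex for any $R$, then the ratio $\mathbf{Reg}_T/(1+C_T)$ of (5) is unbounded over horizons and loss sequences satisfying Assumptions 1–3.*

*Proof.* See Sections VII-E and VII-F. ∎

Part (i) needs no lower bound on the gradients. A large gradient at the minimizer makes errors costly, but through (6) it also makes the iteration contract faster. In particular, on a Euclidean ball the guarantee of [1] holds without strong convexity of the losses.

## V. Worst-Case Examples

### A. Gradient descent on a square

Let $\mathcal X=[0,1]^2$ with coordinates $(v,y)$, let $T$ be even, and put $\alpha=T^{-1/2}$. Use the loss $\frac12(\alpha v-y)^2$ in odd rounds and the loss $y$ in even rounds. The origin minimizes both, so $C_T=0$.

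Run (5) from $(1,0)$ with $\gamma=L=2$ and $h=1$. An odd round maps $(v,0)$ to $((1-\alpha^2/2)v,\ \alpha v/2)$. The next round costs $\alpha v/2$ and returns the iterate to the edge $y=0$. Since $v\ge3/4$ throughout, the regret is at least $3\sqrt T/16$. Algorithm 1 has regret $O(\log T)$ on the same sequence.

### B. Limits for all deterministic methods

**Theorem 3.** *Let $L=2$, $G=4$ and $D=3$. In each case below, every deterministic algorithm admits a loss sequence that satisfies Assumptions 1–3 and the stated inequality.*

*(i) Let $T\ge k\ge1$. On the cube $[-k^{-1/2},k^{-1/2}]^k$, which has a barrier with $\vartheta=k$, and also on a certain $33k$-strongly convex set in $\mathbb R^k$,*

$$
\mathbf{Reg}_T\ge\tfrac13\sqrt k\,(1+C_T).
$$

*(ii) Let $T\ge18^4$. On the cylinder $\{v\in\mathbb R^{T+1}:\|v\|\le1\}\times[0,1]$, which has a barrier with $\vartheta=2$,*

$$
\mathbf{Reg}_T\ge\tfrac1{370}\sqrt{\log T}\,(1+C_T).
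$$

*Proof.* See Section VII-G. ∎

Part (i) shows that the factor $\sqrt R$ in Theorem 2 is optimal. Part (ii) shows that no deterministic method has a bound $c\,(1+C_T)$ with $c$ depending only on $L$, $G$, $D$ and $\vartheta$.

## VI. Conclusions

Dynamic regret nearly linear in the path length requires neither strongly convex losses nor inactive constraints. One gradient per round suffices on every convex body, at the price of a factor $\vartheta\log T$. Ordinary gradient descent attains $O(1+C_T)$ exactly on strongly convex sets.

Two quantitative gaps remain. The optimal dependence on the barrier parameter lies between $\sqrt\vartheta$ and $\vartheta$, and the optimal dependence on the horizon lies between $\sqrt{\log T}$ and $\log T$. We have not proved lower bounds for randomized methods.

## VII. Appendix

### A. Proof of Proposition 1

Write $\|v\|_z=(v^\top\nabla^2F(z)v)^{1/2}$ and $\omega(\tau)=\tau-\log(1+\tau)$. On $[0,\infty)$, the function $\omega$ is increasing and satisfies $\omega(\tau)\ge\tau^2/(2+2\tau)$. We use three standard facts [22, Theorems 4.1.5, 4.1.7 and 4.2.4]. For $z,z'\in\operatorname{int}\mathcal X$ and $x\in\mathcal X$:

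- (a) $z+v\in\mathcal X$ whenever $\|v\|_z\le1$;
- (b) $B_F(z',z)\ge\omega(\|z'-z\|_z)$;
- (c) $\langle\nabla F(z),x-z\rangle\le\vartheta$.

By (a), $\ell_n(z-v/\|v\|_z)\ge0$ for $v\ne0$. Hence

$$
\langle n,v\rangle\le\ell_n(z)\|v\|_z\qquad\text{for all }v. \tag{7}
$$

Fix $\rho>0$ and $x,y\in\mathcal X$. Let $z,z'$ attain the minima defining $E_\rho(x),E_\rho(y)$, and put $w=x-z$ and $w'=y-z'$. The Moreau envelope $E_\rho$ is convex and differentiable, with

$$
\nabla E_\rho(x)=\nabla F(z)=\vartheta w/\rho^2 .
$$

Fact (c) gives $\vartheta\|w\|^2/\rho^2\le\vartheta$. Thus $\|w\|\le\rho$ and $\|\rho\nabla E_\rho(x)\|\le\vartheta$. Summing over the scales proves the bound on $\nabla\Psi$. Splitting $y-x=(z'-z)+(w'-w)$ also gives

$$
B_{E_\rho}(y,x)=B_F(z',z)+\frac{\vartheta}{2\rho^2}\|w'-w\|^2. \tag{8}
$$

To prove (1), we may suppose that $a=\ell_n(x)-\ell_n(y)>0$. Let $\rho$ be the smallest of the $\rho_j$ with $\rho_j\ge\ell_n(x)$. Then

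$$
a\le\rho\le2\big(\ell_n(x)+D/T\big),\qquad \ell_n(z)\le\ell_n(x)+\|w\|\le2\rho .
$$

By (7),

$$
a=\langle n,z-z'\rangle+\langle n,w-w'\rangle\le2\rho\|z-z'\|_z+\|w-w'\|.
$$

If $\|w-w'\|\ge a/3$, then (8) is at least $a^2/(18\rho^2)$. Otherwise $\|z-z'\|_z\ge a/(3\rho)$. Since $a/(3\rho)\le1/3$, fact (b) then shows that (8) is at least $\omega(a/(3\rho))\ge a^2/(24\rho^2)$. The other scales contribute nonnegative divergences, so in both cases

$$
B_\Psi(y,x)\ge48\rho\,B_{E_\rho}(y,x)\ge\frac{2a^2}{\rho}\ge\frac{a^2}{\ell_n(x)+D/T}.\qquad∎
$$

### B. Proof of Proposition 2

On $[0,S]$ we have $\psi'(s)=\log\frac{s+\delta}{S+\delta}\in[-\log(1+S/\delta),0]$. This gives the gradient bound.

Put $p_i=s_i(x)+\delta$, $q_i=s_i(y)+\delta$ and $k_i=q_i\log(q_i/p_i)-q_i+p_i\ge0$. Since $\psi'\le0$ and $s_i$ is concave,

$$
B_{\psi\circ s_i}(y,x)=k_i+\psi'(s_i(x))\big(s_i(y)-s_i(x)-\langle\nabla s_i(x),y-x\rangle\big)\ge k_i .
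$$

In particular, $\Psi$ is convex on $\mathcal X$. Moreover $p_i-q_i\le\sqrt{2p_ik_i}$. This is trivial if $q_i\ge p_i$, and otherwise follows from Taylor's theorem.

Take $u$ and $\lambda_i$ from (3), and define

$$
b(x)=\sum_i\lambda_i\big(s_i(u)+\langle\nabla s_i(u),x-u\rangle-s_i(x)\big).
$$

Then $\ell_n=\sum_i\lambda_is_i+b$. The function $b$ is convex and nonnegative on $\mathbb R^d$, and its gradient is $m\Lambda\beta$-Lipschitz. Hence $\|\nabla b(x)\|^2\le2m\Lambda\beta\,b(x)$. Convexity and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\ell_n(x)-\ell_n(y)&\le\sum_i\lambda_i\sqrt{2p_ik_i}+\sqrt{2m\Lambda\beta\,b(x)}\,\|x-y\|\\
&\le\Big(\sum_i\lambda_ip_i+b(x)\Big)^{1/2}\Big(2\Lambda\sum_ik_i+2m\Lambda\beta\|x-y\|^2\Big)^{1/2}.
\end{aligned}
$$

The first bracket is at most $\ell_n(x)+\varepsilon$, and the second is at most $B_\Psi(y,x)$. ∎

### C. Proof of Proposition 3

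Let $u=x_t^*$ and decompose

$$
\nabla f_t(x)=\lambda n+\xi,\qquad \lambda n=\nabla f_t(u),\quad \|n\|=1,\quad 0\le\lambda\le G. \tag{9}
$$

First-order optimality gives $\lambda\langle n,y-u\rangle=\lambda\ell_n(y)$ for all $y\in\mathcal X$. We also have the cocoercivity inequality (see [23])

$$
\langle\xi,x-u\rangle\ge\|\xi\|^2/L. \tag{10}
$$

To verify it for interior $x$ and $u$, mollify $f_t$ near the segment between them. The gradient difference becomes $A(x-u)$, where the averaged Hessian satisfies $0\preceq A\preceq LI$, so $A^2\preceq LA$. Letting the mollification radius tend to zero proves (10), and continuity extends it to the boundary.

The first choice of $\Gamma_t$ therefore satisfies

$$
\Gamma_t(x)\ge\lambda\ell_n(x)+\|\xi\|^2/(2L). \tag{11}
$$

So does the second, because smooth convex functions on $\mathbb R^d$ obey $B_{f_t}(x,u)\ge\|\xi\|^2/(2L)$ [22, Theorem 2.1.5]. By (1),

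$$
\begin{aligned}
\langle\nabla f_t(x),x-y\rangle&=\lambda\big(\ell_n(x)-\ell_n(y)\big)+\langle\xi,x-y\rangle\\
&\le\sqrt{(\lambda\ell_n(x)+G\varepsilon)\cdot GB_\Psi(y,x)}+\sqrt{\tfrac{\|\xi\|^2}{2L}\cdot2L\|x-y\|^2}.
\end{aligned}
$$

The Cauchy–Schwarz inequality and (11) yield (4). ∎

### D. Proof of Theorem 1

The optimality condition for $x_{t+1}$ gives, for every $u_t\in\mathcal X$,

$$
\eta\langle g_t,x_{t+1}-u_t\rangle\le B_\Phi(u_t,x_t)-B_\Phi(u_t,x_{t+1})-B_\Phi(x_{t+1},x_t).
$$

Add $\eta$ times (4) with $x=x_t$ and $y=x_{t+1}$, and use $\eta\sqrt{ab}-b\le\eta^2a/4$. This yields

$$
\eta\langle g_t,x_t-u_t\rangle\le B_\Phi(u_t,x_t)-B_\Phi(u_t,x_{t+1})+\frac{\eta^2}4\big(\Gamma_t(x_t)+G\varepsilon\big).
$$

The function $u\mapsto B_\Phi(u,x)$ is nonnegative and vanishes at $x$. Its gradient is $\nabla\Phi(u)-\nabla\Phi(x)$, so it is $K$-Lipschitz on $\mathcal X$. Summing over $t$ therefore gives

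$$
\sum_t\langle g_t,x_t-u_t\rangle\le\frac K\eta\big(\|x_1-u_1\|+C_T(u_{1:T})\big)+\frac\eta4\sum_t\big(\Gamma_t(x_t)+G\varepsilon\big). \tag{12}
$$

For (i), take $u_t=x_t^*$, $\eta=2$ and the first choice of $\Gamma_t$. The left side equals $\sum_t\Gamma_t(x_t)$. Rearrange, and use $\mathbf{Reg}_T\le\sum_t\Gamma_t(x_t)$.

For (ii), let $Q=\sum_t(f_t(x_t)-f_t(u_t))$, which is at most the left side of (12). With the second choice of $\Gamma_t$,

$$
\sum_t\Gamma_t(x_t)=Q+\sum_t\big(f_t(u_t)-f_t(x_t^*)\big).
$$

Move $\eta Q/4$ to the left and use $1-\eta/4\ge1/2$. ∎

### E. Proof of Theorem 2(i)

Fix $t$ and use (9) at $x=x_t$. Put

$$
r=\|x_t-u\|,\qquad \hat r=\|\hat x_t-u\|,\qquad \Delta=\|x_t-\hat x_t\|,\qquad \zeta=\langle\xi,x_t-u\rangle .
$$

The projection in (5) satisfies, for all $p\in\mathcal X$,

$$
\langle g_t,\hat x_t-p\rangle\le\frac\gamma2\big(\|x_t-p\|^2-\|\hat x_t-p\|^2-\Delta^2\big). \tag{13}
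$$

For $p=u$, the left side equals $\lambda\ell_n(\hat x_t)+\zeta-\langle\xi,x_t-\hat x_t\rangle$. By (10),

$$
\langle\xi,x_t-\hat x_t\rangle\le\sqrt{\gamma\zeta}\,\Delta\le\tfrac34\zeta+\tfrac13\gamma\Delta^2 .
$$

Therefore

$$
\lambda\ell_n(\hat x_t)+\frac\zeta4+\frac{\gamma\Delta^2}6\le A:=\frac\gamma2(r^2-\hat r^2). \tag{14}
$$

In particular $\hat r\le r$, and

$$
f_t(x_t)-f_t(u)\le\lambda\ell_n(x_t)+\zeta\le4A+\lambda\Delta\le4\gamma D(r-\hat r)+\lambda\Delta. \tag{15}
$$

By (6) and (14),

$$
A\ge\frac{\lambda\hat r^2}{2R}+\frac{\gamma\Delta^2}6\ge\sqrt{\frac{\lambda\gamma}{3R}}\;\hat r\Delta .
$$

Since $r\le\hat r+\Delta$, it follows that

$$
\lambda\Delta(r+\hat r)\le2\lambda\hat r\Delta+\lambda\Delta^2\le\Big(2\sqrt{3\lambda R/\gamma}+6\lambda/\gamma\Big)A=\big(\sqrt{3\lambda\gamma R}+3\lambda\big)(r^2-\hat r^2).
$$

If $r>0$, divide by $r+\hat r$ and substitute into (15) to obtain

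$$
f_t(x_t)-f_t(u)\le\big(4\gamma D+3G+\sqrt{3G\gamma R}\big)(r-\hat r).
$$

If $r=0$, both sides vanish. Finally, convexity of the norm gives $h(r-\hat r)\le\|x_t-x_t^*\|-\|x_{t+1}-x_t^*\|$. These differences sum to at most $\|x_1-x_1^*\|+C_T$. ∎

### F. Proof of Theorem 2(ii)

**Realizing a prescribed gradient.** Suppose $x,u\in\mathcal X$ and $\zeta=\langle\xi,x-u\rangle\ge\|\xi\|^2>0$. The convex quadratic

$$
q(y)=\frac{\langle\xi,y-u\rangle^2}{2\zeta} \tag{16}
$$

has $q(u)=0$, $q(x)=\zeta/2$ and $\nabla q(x)=\xi$. Its gradient vanishes at $u$ and has Lipschitz constant $\|\xi\|^2/\zeta\le1$.

Here and in Section VII-G, apart from one loss that already has a unique minimizer, each loss is such a quadratic, an affine function, or their sum. It is nonnegative on $\mathcal X$, vanishes at the designated minimizer $u$, and is positive on the rest of the segment $[u,x_t]$. Adding $\tau\operatorname{dist}(\cdot,[u,x_t])^2$ with $\tau>0$ makes $u$ the unique minimizer and changes neither the value nor the gradient at $x_t$. These losses meet the bounds $L$ and $G$ strictly, so a small $\tau$ preserves the assumptions. We leave this term implicit.

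**A nearly flat chord.** Rescale so that $L=\gamma=D=1$ and $G\ge1$. Let $\mathcal X$ contain the ball of radius $\sigma$ about $\bar x$. Fix $\alpha\in(0,1/8]$ with $\alpha^2\le\sigma/2$.

Since (6) fails for every $R$, there are a unit vector $n$, a minimizer $u$ of $\langle n,\cdot\rangle$, and a point $u'\in\mathcal X$ with $r=\|u'-u\|>0$ and $\ell_n(u')\le\alpha^2r^2$. Translate so that $u=0$. Write $u'=rv$ and $\bar x=\bar sv+w$ with $w\perp v$. Then $|\bar s|\le1$, $\|w\|\le1$ and $0\le\langle n,v\rangle\le\alpha^2$. Since $\ell_n(\bar x)\ge\sigma$, we get $\langle n,w\rangle\ge\sigma/2$.

For $s\in[r/4,3r/4]$, the point

$$
y(s)=sv+\alpha rw=(s/r-\alpha\bar s)u'+\alpha r\bar x
$$

is a convex combination of $0$, $u'$ and $\bar x$. It therefore belongs to $\mathcal X$.

**Two rounds.** Suppose the iterate is $y(s)$. Present the loss $\ell_n/2$, which costs at least $\alpha r\sigma/4$. By (13), the next iterate $x^+$ satisfies

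$$
\|x^+-p\|^2\le\|y(s)-p\|^2+\ell_n(p)\qquad\text{for all }p\in\mathcal X .
$$

The choice $p=sv$ shows that the component of $x^+$ orthogonal to $v$ has norm at most $\sqrt2\alpha r$. The choice $p=u'$ gives $(r-\langle v,x^+\rangle)^2\le(r-s)^2+2\alpha^2r^2$. Since $r-s\ge r/4$, this implies $\langle v,x^+\rangle\ge s-4\alpha^2r$.

Let $s'=s-14\alpha^2r$, and suppose $s'\ge r/4$. For $\xi=x^+-y(s')$,

$$
\langle\xi,x^+\rangle-\|\xi\|^2=\langle\xi,y(s')\rangle\ge10\alpha^2r\cdot\frac r4-(1+\sqrt2)\alpha^2r^2>0 .
$$

So (16) supplies an admissible loss with minimizer $0$ and gradient $\xi$ at $x^+$. It moves the iterate to $y(s')$.

**Repetition.** Begin a cycle with the loss $\frac12\|x-y(3r/4)\|^2$, which moves any iterate to $y(3r/4)$. Then alternate the two losses above for as long as the parameter stays at least $r/4$. The linear loss occurs at least $1/(28\alpha^2)$ times, so the cycle has regret at least $\sigma r/(112\alpha)$. It adds at most $2r$ to the path length, because $\|y(3r/4)\|\le r$.

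As the number of cycles grows, the lower limit of $\mathbf{Reg}_T/(1+C_T)$ is at least $\sigma/(224\alpha)$. Since $\alpha$ can be arbitrarily small, the claim follows. ∎

### G. Proof of Theorem 3

In both parts we first answer the algorithm with gradients and afterwards construct losses having those gradients. A deterministic algorithm plays the same actions on the constructed sequence.

**Part (i).** The argument reveals one coordinate per round, as in the lower bound of [24], and uses (16) to conceal the curvature of the set. Let $a=k^{-1/2}$ and $c=32k$, and define

$$
\mathcal Y=\Big\{x\in\mathbb R^k:\frac{\|x\|^2}{2c}+\|x\|_\infty\le\frac1{2c}+a\Big\}.
$$

This set is the intersection of the balls with centers $\pm ce_j$ and radius $(c^2+2ca+1)^{1/2}\le33k$. It contains the cube $[-a,a]^k$. It lies in the unit ball, because $\|x\|>1$ implies $\|x\|_\infty>a$. Let $\mathcal X$ be either the cube or $\mathcal Y$.

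Divide time into blocks of $k$ rounds. In the $j$th round of a block, given the action $x$, choose a sign $\sigma_j$ with $\sigma_j\langle e_j,x\rangle\le0$ and return $g=-(1+a/4)\sigma_je_j$. The minimizer for the whole block is the unit vector $u=a(\sigma_1,\dots,\sigma_k)$, with any unassigned signs set to $1$.

For that round, consider the affine function

$$
l(y)=\langle\sigma_je_j+u/c,\ u-y\rangle .
$$

The convex function $\|y\|^2/(2c)+\sigma_j\langle e_j,y\rangle$ attains its maximum over $\mathcal Y$ at $u$. Its tangent inequality at $u$ therefore gives $l\ge0$ on $\mathcal Y$. Also $l(u)=0$ and $l(x)\ge a$. The vector $\xi=g-\nabla l=-(a/4)\sigma_je_j+u/c$ satisfies

$$
\langle\xi,x-u\rangle\ge\frac{a^2}4-\frac2c=\frac{3a^2}{16},\qquad \|\xi\|^2\le\Big(\frac{9a}{32}\Big)^2<\frac{3a^2}{16}.
$$

With $q$ from (16), the loss $l+q$ has gradient $g$ at $x$, minimizer $u$, and regret at least $a$. Its gradient is $1$-Lipschitz and has norm less than $4$ on $\mathcal X$. Hence $\mathbf{Reg}_T\ge T/\sqrt k$, while $1+C_T\le1+2T/k\le3T/k$.

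**Part (ii).** Put $b=T^{-1/4}\le1/18$ and $\kappa=\sqrt{\log(1/b)}=\frac12\sqrt{\log T}$. Then $\kappa\ge1$ and $\kappa b\le1$. Write $x_t=(v_t,y_t)$.

*Gradients.* Time is divided into episodes, each starting with the threshold $\theta=b$. In round $t$ there are two cases.

- If $y_t>\theta$, return $g_t=(0,1)$, set $a_t=0$ and $w_t=0$, and end the episode. Call this episode *shallow*.
- Otherwise choose a unit vector $w_t$ orthogonal to $v_t$ and to all earlier $w_s$. Set $a_t=\sqrt{b\theta}$ and return $g_t=(a_tw_t,-b)$. Then multiply $\theta$ by $1+\kappa b$. If now $\theta\ge1$, end the episode and call it *deep*.

*Minimizers.* Let $y_t^*=1$ throughout deep episodes and $y_t^*=0$ in all other rounds. Separately, split the rounds greedily into consecutive blocks with $\sum9a_t^2\le1$. Since $9a_t^2\le9b\le1/2$, this sum exceeds $1/2$ on every block but the last. On each block let $v_t^*=-3\sum_sa_sw_s$, where $s$ ranges over that block. Then $x_t^*=(v_t^*,y_t^*)$ lies in $\mathcal X$, and

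$$
C_T\le36\sum_ta_t^2+2\cdot\#\{\text{deep episodes}\}. \tag{17}
$$

*Losses.* In a round of the first kind, use $f_t(v,y)=y$. Its regret exceeds $\theta$. In a round of the second kind, with $\theta$ taken before its update,

$$
\langle g_t,x_t-x_t^*\rangle=3b\theta-by_t+by_t^*\ge2b\theta+by_t^*,\qquad \|g_t\|^2=b\theta+b^2\le2b\theta .
$$

Thus (16) gives an admissible loss with regret at least $by_t^*/2$.

*Accounting.* An episode with final threshold $\bar\theta$ has $\sum a_t^2=(\bar\theta-b)/\kappa$. There are three possibilities.

- A shallow episode has regret at least $\bar\theta$ and contributes at most $36\bar\theta/\kappa$ to (17).
- A deep episode lasts at least $\log(1/b)/(\kappa b)=\kappa/b$ rounds, so its regret is at least $\kappa/2$. Since $\bar\theta\le2$, it contributes at most $74$.
- An unfinished last episode contributes at most $36$.

Consequently $C_T\le36+148\,\mathbf{Reg}_T/\kappa$.

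Since $\log(1+\kappa b)\ge\kappa b/2$, every episode has at most $2\kappa/b+2\le4\kappa/b$ rounds. Every finished episode has regret at least $b$. Hence, for $T\ge18^4$,

$$
\mathbf{Reg}_T\ge\frac{Tb^2}{4\kappa}-1=\frac{\sqrt T}{4\kappa}-1\ge\kappa .
$$

It follows that $1+C_T\le185\,\mathbf{Reg}_T/\kappa$, which is the claim. ∎
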